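\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Wardrop costs and the distribution of the potential in first-order mean-field games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Here, we ask how much of a stationary mean-field game (MFG) on a network survives its reduction to a Wardrop model. We consider Hamiltonians $|p|^2/(2m^\alpha)+V(x)-g(m)$, where $0\le\alpha<2$, $\alpha\ne1$, the coupling $g$ is continuous, nondecreasing and unbounded, and $V<0=g(0)$.
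First, we prove that, given $\alpha$ and $g$, the travel cost of an edge, as a function of the current, determines the potential $V$ up to rearrangement.
Then, we let the whole Hamiltonian be unknown. Among couplings of polynomial growth given by exp-log formulas, the cost and the crossing time together determine $\alpha$, $g$ and the distribution of $V$, provided that the growth exponent of $g$ avoids an explicit countable set.
Finally, we consider a known network with three terminals that becomes $3$-connected when the terminals are joined, with known, strictly increasing, smoothly varying couplings that share a power-law leading term. For almost all edge lengths and for all potentials, the costs paid from entrance to exit determine the distribution of the potential in every edge.
\end{abstract}

\section{Introduction}

Congested traffic on a network can be described at two scales. In the model of Wardrop \cite{War}, an edge is summarized by a single function, its travel cost in terms of the current. A mean-field game (MFG) \cite{LL,HMC} also describes the interior of the edge, where agents choose their speed and prefer some positions to others. Stationary first-order MFGs on networks were introduced in \cite{GMS}, building on the current method of \cite{GNP}.

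Al Saleh, Bakaryan, Gomes and Ribeiro \cite{ABGR} showed how to reduce such a MFG to a Wardrop problem. They also raised the calibration problem, which asks for a MFG with a prescribed cost or crossing time. In \cite[Section 8.1]{ABGR}, they restrict the search to Lagrangians that do not depend on the position, on the grounds that the microstructure of an edge is not expected to be recoverable from macroscopic data. We examine this expectation for their prototype Hamiltonian,
\begin{equation}\label{H}
H(x,p,m)=\frac{|p|^2}{2m^\alpha}+V(x)-g(m),
\end{equation}
in which the microstructure is the potential $V$.

\begin{problem}\label{prob}
Suppose that two MFGs of the form \eqref{H} give the same Wardrop costs, and possibly the same crossing times. What must their potentials and couplings have in common?
\end{problem}

Rearranging $V$ along an edge changes neither the cost nor the crossing time. Thus, the most that one can recover is the distribution of $V$, that is, the length that the edge spends in each range of values of the potential. We give conditions under which nothing else is lost.

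Inverse problems for MFGs have been studied numerically in \cite{DLOY,CFLNO}; see also \cite{XYL} for travel-time tomography with MFG dynamics. Uniqueness was proved in \cite{LMZ} for time-dependent second-order systems, with costs that are analytic in the density, from the initial value function as the initial distribution varies. Stationary systems with Dirichlet-to-Neumann data were treated in \cite{DLZ}. In Problem \ref{prob}, the system is of first order, and the data for an edge are one or two scalar functions of the current. We know of no earlier uniqueness result in this setting. A classical analog is in seismology, where travel times determine the velocity in a low-velocity layer at best up to rearrangement \cite{GM}. The integral kernel in that problem is explicit, whereas ours depends implicitly on an arbitrary function $g$.

On networks, the closest work concerns electrical circuits. The circular planar graphs whose linear conductances can be recovered from the boundary were classified in \cite{CIM,CGV}. Johnson \cite{Joh} proved that the classification is the same when arbitrary bijective nonlinear laws are allowed. With three boundary vertices, the linear response has three parameters, so these graphs have at most three edges. The compression of three-terminal networks with power laws is studied in \cite{TT}.

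In Section \ref{sec:edge}, we recall the MFG in a single edge. Throughout the paper, $g$ is continuous, nondecreasing and unbounded, $V<0=g(0)$, and $0\le\alpha<2$. The first main result is in Section \ref{sec:potential}: for any given such $g$ and $\alpha\neq1$, the travel cost determines the distribution of $V$ (see Theorem \ref{thm:known}). No smoothness or growth rate is required of $g$. Examples show that the conclusion can fail if $\alpha=1$, if $g$ is bounded, or if $V$ changes sign.

In Section \ref{sec:calibration}, the coupling is unknown, and $\alpha\ne1$. The cost can then always be reproduced with a constant potential (see Proposition \ref{prop:flat}), which supports the expectation in \cite{ABGR}. The second main result, Theorem \ref{thm:joint}, shows that the crossing time changes this. For smoothly varying couplings whose growth exponent lies outside an explicit countable set, the cost and the crossing time determine $\alpha$ and, up to a translation, the distribution of $V$. If the couplings are given by exp-log formulas, then $g$ and the distribution are determined exactly. Logarithmic growth is always allowed, and so is linear growth when $\alpha=0$.

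In Sections \ref{sec:network} and \ref{sec:recover}, the measurements are taken only at three terminals of a known network. We assume a $3$-connectivity condition, and that the couplings are strictly increasing and smoothly varying, with a known common leading term $Am^\beta$. For almost all edge lengths, and with no genericity condition on the potentials, these measurements give the cost of each edge (see Theorem \ref{thm:network}). The single-edge results then apply in networks of any size, planar or not. The proof combines the null method of the Wheatstone bridge with a limit of large currents. A similar passage to a power law for large data is used for quasilinear equations in \cite{CFPPT}.

All of our arguments use arbitrarily large currents, and we make no claim about stability. We also leave open whether Theorem \ref{thm:joint} can fail at the excluded exponents.

\section{Mean-field game in a single edge}\label{sec:edge}

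We identify the edge with $[0,\ell]$. For the Hamiltonian \eqref{H} and a current $j$, the value function $u$ and the density $m$ solve
\begin{equation}\label{mfg}
\begin{cases}
\dfrac{u_x^2}{2m^\alpha}+V(x)=g(m),\\[2mm]
-m^{1-\alpha}u_x=j.
\end{cases}
\end{equation}
The following assumption is in force unless we say otherwise.

\begin{assumption}\label{ass}
We have $0\le\alpha<2$. The coupling $g:[0,\infty)\to\R$ is continuous, nondecreasing and unbounded, with $g(0)=0$. The potential $V:[0,\ell]\to\R$ is continuous and negative.
\end{assumption}

Only $V-g$ appears in \eqref{H}, so $g(0)=0$ is a normalization. The Lagrangian is $L=m^\alpha v^2/2+g(m)-V(x)$. Hence, $V<0$ says that standing still has a positive cost at every density. This is the condition $L(x,0,m)>0$ of \cite[Section 3]{ABGR}.

Because $H$ is even in $p$, it is enough to consider $j>0$. For $y<0$, let $m(j,y)$ be the unique positive root of
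\begin{equation}\label{root}
m^{2-\alpha}\big(g(m)-y\big)=\frac{j^2}{2}.
\end{equation}
It is continuous and strictly increasing in each variable. The density in \eqref{mfg} is $m(j,V(x))$, and the agents move with speed $j/m$.

\begin{definition}
The \emph{distribution} of $V$ is the measure $\mu(I)=|\{x\in[0,\ell]:V(x)\in I\}|$, whose total mass is $\ell$. The \emph{travel cost} $c=u(0)-u(\ell)$, the \emph{mass} and the \emph{crossing time} of the edge are
\[
c(j)=j\int m(j,y)^{\alpha-1}\,d\mu(y),\qquad M(j)=\int m(j,y)\,d\mu(y),\qquad T(j)=\frac{M(j)}{j}.
\]
\end{definition}

It is convenient to set
\[
\theta=\frac1{2-\alpha},\qquad s=\frac{j^2}2,\qquad w=m^{2-\alpha},\qquad G(w)=g(w^\theta).
\]
Then $w=w(s,y)$ solves $w\,(G(w)-y)=s$, and
\begin{equation}\label{channels}
\frac{c(j)}{j}=\int w(s,y)^{\theta-1}\,d\mu(y),\qquad M(j)=\int w(s,y)^{\theta}\,d\mu(y).
\end{equation}
Note that $\theta-1\ge-\frac12$, and that $\theta-1=0$ only for $\alpha=1$. For large currents, the density is almost uniform in the following sense.

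\begin{lemma}\label{lem:uniform}
As $s\to\infty$, we have $w(s,y)\to\infty$ and $w(s,y')/w(s,y)\to1$, uniformly for $y,y'$ in compact subsets of $(-\infty,0)$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $y<y'$, and let $w<w'$ be the corresponding roots. Since $w'(G(w)-y')\le s=w(G(w)-y)$, we have
\[
1<\frac{w'}{w}\le\frac{G(w)-y}{G(w)-y'}.
\]
The right-hand side tends to $1$ because $G$ is unbounded.
\end{proof}

\section{Recovering the potential from the travel cost}\label{sec:potential}

Now, we solve Problem \ref{prob} when the coupling is known. The key point is that a Laplace transform in $j^2$ separates the potential from the coupling.

\begin{theorem}\label{thm:known}
Consider two edges, of possibly different lengths, that satisfy Assumption \ref{ass} with the same $\alpha$ and $g$. Their potentials have the same distribution if and only if their crossing times agree for all $j>0$. If $\alpha\ne1$, this is also equivalent to the equality of their travel costs for all $j>0$.
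\end{theorem}

\begin{proof}
Equal distributions give equal costs and times by definition. For the converse, let $\nu$ be the difference of the two distributions. It has compact support in $(-\infty,0)$. By \eqref{channels}, there is an exponent $a>-1$, $a\ne0$, such that
\begin{equation}\label{null}
\int w(s,y)^a\,d\nu(y)=0\qquad\text{for all }s>0.
\end{equation}
Dividing by $w(s,-1)^a$ and using Lemma \ref{lem:uniform}, we get $\nu(\R)=0$.

Observe that $w(s,y)>t$ if and only if $s>t(G(t)-y)$. We write $w^a=a\int_0^wt^{a-1}dt$ if $a>0$, and $w^a=-a\int_w^\infty t^{a-1}dt$ if $a<0$. For $\lambda>0$, Tonelli's theorem gives
\[
\lambda\int_0^\infty e^{-\lambda s}w(s,y)^a\,ds
=a\int_0^\infty\Big(e^{-\lambda t(G(t)-y)}-\chi\Big)t^{a-1}\,dt,
\]
where $\chi=0$ if $a>0$ and $\chi=1$ if $a<0$. Since $a>-1$, the right-hand side is finite, and it is bounded for $y$ in the support of $\nu$. Let
\[
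\hat\nu(z)=\int e^{zy}\,d\nu(y).
\]
We integrate the previous identity against $\nu$, use \eqref{null} and $\nu(\R)=0$, and substitute $z=\lambda t$. Accordingly,
\begin{equation}\label{laplace}
\int_0^\infty e^{-zG(z/\lambda)}\,\hat\nu(z)\,z^{a-1}\,dz=0\qquad\text{for all }\lambda>0.
\end{equation}

Suppose that $\nu\ne0$. Then $\hat\nu$ is an entire function that is not identically zero. After changing the sign of $\nu$ if necessary, there is $\delta>0$ such that $\hat\nu>0$ on $(0,2\delta]$. Moreover, $\hat\nu(0)=0$ and $\hat\nu$ decays exponentially at $+\infty$, so $\hat\nu(z)z^{a-1}$ is integrable on $(0,\infty)$.

Let $K=G(2\delta/\lambda)$. Because $G$ is nonnegative and nondecreasing, $zG(z/\lambda)\le\delta K$ for $z\le\delta$, and $zG(z/\lambda)\ge2\delta K$ for $z\ge2\delta$. The integrand in \eqref{laplace} is positive on $[\delta,2\delta]$. Hence,
\[
0<\int_0^\delta\hat\nu(z)\,z^{a-1}\,dz\le e^{-\delta K}\int_{2\delta}^\infty|\hat\nu(z)|\,z^{a-1}\,dz.
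\]
As $\lambda\to0$, we have $K\to\infty$, which is a contradiction.
\end{proof}

The next examples show the role of the hypotheses in the statement about the cost.

\begin{example}[Critical congestion]
For $\alpha=1$, we have $c(j)=\ell j$ for every potential.
\end{example}

\begin{example}[Bounded coupling]
Constant couplings arise in the calibration of the Braess paradox in \cite[Section 8.3]{ABGR}. For $g\equiv0$,
\[
c(j)=j^{\alpha/(2-\alpha)}\int_0^\ell|2V(x)|^{(1-\alpha)/(2-\alpha)}\,dx,
\]
so the cost retains only one number.
\end{example}

\begin{example}[Potential that changes sign]
Let $\alpha=3/2$ and $g(m)=\sqrt m$. Equation \eqref{root} has a unique positive root for every real $y$, and
\[
c(j)=\frac j2\int_0^\ell\Big(V+\sqrt{V^2+2j^2}\Big)\,dx.
\]
If $V$ has mean zero and a distribution that is not symmetric, then $V$ and $-V$ have different distributions and the same cost.
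\end{example}

\section{Calibration with an unknown coupling}\label{sec:calibration}

In this section, we compare two edges with data $(\alpha,\ell,g,\mu)$ and $(\tilde\alpha,\tilde\ell,\tilde g,\tilde\mu)$. Both satisfy Assumption \ref{ass}, and $\alpha,\tilde\alpha\ne1$.

\subsection{Calibration from the cost}

A change of coupling can hide any potential from the cost.

\begin{proposition}\label{prop:flat}
For every edge, there is an edge with the same $\alpha$, the same length and the same travel cost whose potential is constant. If $V$ is not constant, the new edge has a strictly smaller crossing time for every $j>0$.
\end{proposition}

\begin{proof}
Let $a=\theta-1$ and $\tilde w(s)=\big(\ell^{-1}\int w(s,y)^a\,d\mu\big)^{1/a}$. This is an increasing homeomorphism of $(0,\infty)$. The function
\[
\frac{s}{\tilde w(s)}=\Big(\frac1\ell\int\big(G(w(s,y))-y\big)^{-a}\,d\mu(y)\Big)^{-1/a}
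\]
is continuous, nondecreasing and unbounded. It has a positive limit at $s=0$, which we call $-\tilde V$. Thus, $\tilde G(\tilde w(s))=s/\tilde w(s)+\tilde V$ defines a coupling that satisfies Assumption \ref{ass}. By \eqref{channels}, the edge with this coupling and the constant potential $\tilde V$ has cost $c$. Its mass is $\ell\tilde w^\theta$, and the last claim is the strict inequality between the power means of orders $\theta-1$ and $\theta$.
\end{proof}

The necessary change of coupling is, however, bounded.

\begin{proposition}\label{prop:bounded}
If $\alpha=\tilde\alpha$, $\ell=\tilde\ell$ and $c=\tilde c$, then $g-\tilde g$ is bounded. If, in addition, $g$ and $\tilde g$ are finite linear combinations of positive powers of $m$, then $g=\tilde g$ and $\mu=\tilde\mu$.
\end{proposition}

\begin{proof}
Define $m_*$ by $c(j)=j\ell m_*^{\alpha-1}$. By the mean value theorem, the density of each edge equals $m_*$ at some point. By \eqref{root}, there are $x,\tilde x$ with $g(m_*)-V(x)=\tilde g(m_*)-\tilde V(\tilde x)$. As $j$ varies, $m_*$ takes every positive value, which gives the first claim. A bounded combination of positive powers vanishes, so the second claim follows from Theorem \ref{thm:known}.
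\end{proof}

\subsection{Calibration from the cost and the crossing time}

To separate a bounded change of $g$ from a change of $V$, we compare the two integrals in \eqref{channels} to all orders as $j\to\infty$. This requires some regularity at infinity; see \cite[Section 1.8]{BGT} for the following notion.

\begin{definition}
A coupling $g$ is \emph{smoothly varying} with index $\beta\ge0$ if it is $C^\infty$ for large $m$ and $g(Rm)/g(R)\to m^\beta$ in $C^\infty_{\rm loc}(0,\infty)$ as $R\to\infty$.
\end{definition}

\begin{definition}
An index $\beta\geq0$ is \emph{resonant} for $\alpha$ if, for some integer $n\ge2$,
\begin{equation}\label{resonance}
\prod_{k=1}^{n-1}\big((2-\alpha)(n-k)+1-k\beta\big)=\prod_{k=1}^{n-1}\big((2-\alpha)(n-k-1)+1-k\beta\big).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:resonance}
For each $\alpha$, the set of resonant indices is countable and does not contain $0$. For $\alpha=0$, it does not contain $1$.
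\end{lemma}

\begin{proof}
At $\beta=0$, all factors are positive, and each factor on the left exceeds its counterpart on the right. Thus, for each $n$, \eqref{resonance} is a polynomial equation in $\beta$ that fails at $0$, so it has finitely many roots.

For $\alpha=0$ and $\beta=1$, the factors are $2n+1-3k$ and $2n-1-3k$. If $3\nmid n$, exactly one of the products is divisible by $3$. If $3\mid n$, the factors with $k=2n/3$ are $1$ and $-1$, and all other pairs of factors have equal signs. Then the products are nonzero and have opposite signs.
\end{proof}

We say that a function is \emph{piecewise monotone} if its domain is a finite union of intervals on each of which it is monotone.

\begin{theorem}\label{thm:joint}
Suppose that two edges satisfy Assumption \ref{ass} with $\alpha,\tilde\alpha\ne1$, and that $c=\tilde c$ and $T=\tilde T$. Then $\alpha=\tilde\alpha$ and $\ell=\tilde\ell$. Suppose further that $g$ and $\tilde g$ are smoothly varying and that the index of $g$ is not resonant for $\alpha$. Then the following hold.
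\begin{enumerate}
\item The distribution $\tilde\mu$ is a translate of $\mu$.
\item If $g-\tilde g$ is piecewise monotone, then $g=\tilde g$ and $\mu=\tilde\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:uniform}, $M(j)\to\infty$ and $c(j)/j\sim\ell^{2-\alpha}M(j)^{\alpha-1}$ as $j\to\infty$. This determines first $\alpha$ and then $\ell$.

For the rest of the proof, we divide $\mu$ and $\tilde\mu$ by $\ell$. In each edge, we also subtract the mean of the potential from both the potential and the coupling. This leaves the densities unchanged, and $\mu,\tilde\mu$ become probability measures with mean zero. For the first statement, we must show that $\nu=\mu-\tilde\mu$ vanishes. Suppose it does not. Since $\nu$ has compact support, it has a first nonzero moment $\nu_n=\int y^n\,d\nu$, and $n\ge2$.

\emph{Step 1: rescaling.} For large $s$, let $W(s)=w(s,0)$ be the inverse of $w\mapsto wG(w)$, and define $\tilde W$ likewise. Then
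\[
w(s,y)=W\big(s+y\,w(s,y)\big).
\]
Lemma \ref{lem:uniform} and $M=\tilde M$ give $\tilde W(s)/W(s)\to1$. For large $R$, set
\[
W_R(s)=\frac{W(Rs)}{W(R)},\qquad\tilde W_R(s)=\frac{\tilde W(Rs)}{W(R)},\qquad\varepsilon=\frac{W(R)}{R}=\frac1{G(W(R))}.
\]
We have $\varepsilon\to0$ as $R\to\infty$. Let $\beta$ be the index of $g$, so that $wG(w)$ is smoothly varying with index $1+\beta\theta$. Convergence in $C^\infty_{\rm loc}$ to a function with positive derivative passes to the inverse functions. Therefore,
\[
W_R(s)\to s^\rho\quad\text{in }C^\infty_{\rm loc}(0,\infty),\qquad\rho=\frac{2-\alpha}{2-\alpha+\beta}.
\]
In the same way, $\tilde W_R$ converges in $C^\infty_{\rm loc}$, and its limit is also $s^\rho$ because $\tilde W/W\to1$.

For $s$ in a compact set and $|\tau|$ small, let $\omega_R(s,\tau)$ be the solution near $s^\rho$ of $\omega=W_R(s+\tau\omega)$, and define $\tilde\omega_R$ likewise. By the implicit function theorem, these functions are bounded in $C^\infty$ as $R\to\infty$. By Lemma \ref{lem:uniform}, $w(Rs,y)/W(R)\to s^\rho$. Hence, $w(Rs,y)=W(R)\,\omega_R(s,\varepsilon y)$, and similarly $\tilde w(Rs,y)=W(R)\,\tilde\omega_R(s,\varepsilon y)$. The equality of the data now reads
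\begin{equation}\label{balance}
\int(\omega_R^a-\tilde\omega_R^a)(s,\varepsilon y)\,d\tilde\mu(y)=-\int\omega_R^a(s,\varepsilon y)\,d\nu(y),\qquad a\in\{\theta-1,\theta\}.
\end{equation}

\emph{Step 2: the difference of the couplings.} In this step, $O(\varepsilon^k)$ denotes a bound for a function and for each of its $s$-derivatives on each compact subset of $(0,\infty)$. By Taylor's formula, the right-hand side of \eqref{balance} is
\begin{equation}\label{rhs}
-\frac{\nu_n}{n!}\,\varepsilon^n\,\partial_\tau^n(\omega_R^a)(s,0)+O(\varepsilon^{n+1}).
\end{equation}
Let $D_R=W_R-\tilde W_R$. Subtracting the equations for $\omega_R$ and $\tilde\omega_R$, we obtain
\[
(\omega_R-\tilde\omega_R)\Big(1-\tau\int_0^1\tilde W_R'\big(s+\tau\tilde\omega_R+\sigma\tau(\omega_R-\tilde\omega_R)\big)\,d\sigma\Big)=D_R(s+\tau\omega_R).
\]
Consequently, $\omega_R^a-\tilde\omega_R^a=K_{a,R}(s,\tau)\,D_R(s+\tau\omega_R)$, where $K_{a,R}$ is bounded in $C^\infty$ and $K_{a,R}(s,0)\to a\,s^{\rho(a-1)}\ne0$. Thus, if $D_R=O(\varepsilon^k)$, the left-hand side of \eqref{balance} is
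\begin{equation}\label{lhs}
K_{a,R}(s,0)\,D_R(s)+O(\varepsilon^{k+1}).
\end{equation}
The bound $D_R=O(\varepsilon^k)$ holds for $k=0$. If it holds for some $k<n$, then \eqref{rhs} and \eqref{lhs} give it for $k+1$. So it holds for $k=n$, and one more comparison yields
\begin{equation}\label{limit}
\lim_{R\to\infty}\frac{D_R(1)}{\varepsilon^n}=-\frac{\nu_n}{n!}\,\lim_{R\to\infty}\frac1a\,\partial_\tau^n(\omega_R^a)(1,0).
\end{equation}

\emph{Step 3: comparison of cost and time.} Lagrange's inversion formula states that, if $v=s+\tau W_R(v)$, then $\partial_\tau^n\phi(v)|_{\tau=0}=\partial_s^{n-1}(W_R^n\phi')$ for smooth $\phi$. Taking $\phi=W_R^a$, we find
\[
\frac1a\,\partial_\tau^n(\omega_R^a)(1,0)=\partial_s^{n-1}\big(W_R^{n+a-1}W_R'\big)(1)\longrightarrow\rho\prod_{k=1}^{n-1}\big(\rho(n+a)-k\big).
\]
The left-hand side of \eqref{limit} does not depend on $a$, and $\nu_n\ne0$. Hence, this product has the same value for $a=\theta$ and $a=\theta-1$. After multiplying each factor by $2-\alpha+\beta$, we get \eqref{resonance}. This contradiction proves the first statement.

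\emph{Step 4: the coupling.} We keep the shifted couplings, for which $\mu=\tilde\mu$. Suppose that $g-\tilde g$ is piecewise monotone and not identically zero. After exchanging the edges if necessary, there is $m_1>0$ such that $\tilde g(m_1)>g(m_1)$ and $\tilde g\ge g$ on $[m_1,\infty)$. Let $y_0$ be the least point in the support of $\mu$, and choose $j$ with $m(j,y_0)=m_1$. For all $y$ in the support, $m(j,y)\ge m_1$, so \eqref{root} gives $\tilde m(j,y)\le m(j,y)$. The inequality is strict near $y_0$. Then $\tilde M(j)<M(j)$, which is false. Thus, the shifted couplings agree. Because the original couplings vanish at $0$, the two shifts agree too.
\end{proof}

\begin{remark}\label{rem:explog}
Suppose that, on $(0,\infty)$, $g$ and $\tilde g$ are built from $m$ and real constants by finitely many arithmetic operations, exponentials and logarithms. Every function of this type is piecewise monotone, by the o-minimality of the real exponential field \cite{Wil} and the monotonicity theorem \cite[Chapter 3]{vdD}. This applies to $g-\tilde g$ and to all derivatives of $\varphi(t)=\log g(e^t)$. If $g$ has at most polynomial growth, then $\varphi'$ has a finite limit $\beta$ and the higher derivatives tend to $0$, so $g$ is smoothly varying. For such couplings of polynomial growth, non-resonance is the only remaining hypothesis. By Lemma \ref{lem:resonance}, it holds for $g(m)=\log(1+m)$ and, when $\alpha=0$, for $g(m)=m+m/(1+m)$.
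\end{remark}

\begin{remark}
Resonances exist. For $\alpha=0$, $\beta=2$ and $n=3$, both sides of \eqref{resonance} equal $-3$. If both couplings are polynomials, resonances do not matter, because Proposition \ref{prop:bounded} applies once $\alpha$ and $\ell$ are known.
\end{remark}

\section{Mean-field game model on a network}\label{sec:network}

We now turn to the model in \cite[Section 4]{ABGR}, with edges of arbitrary lengths and with zero switching and exit costs.

\subsection{The network and the measurements}\label{sec:data}

The model consists of the following.
\begin{enumerate}
\item A finite, connected, simple graph $\Gamma=(E,\mathcal V)$, with a length $\ell_e>0$ and an arbitrary orientation for each edge.
\item Three \emph{terminals} $v_1,v_2,v_3\in\mathcal V$. Let $\Gamma^+$ be obtained from $\Gamma$ by joining each pair of non-adjacent terminals. We assume that $\Gamma^+$ is $3$-connected.
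\item Constants $\alpha\in[0,2)\setminus\{1\}$, $\beta>0$ and $A>0$.
\item In each edge, a potential $V_e$ and a coupling $g_e$ that satisfy Assumption \ref{ass}. We assume that $g_e$ is strictly increasing and smoothly varying, with $g_e(m)/m^\beta\to A$ as $m\to\infty$.
\end{enumerate}
The first three items are known to the observer.

The cost per unit length is $jm^{\alpha-1}=\sqrt{2m^\alpha(g_e(m)-V_e)}$. Hence, $c_e$ extends to a continuous, strictly increasing, unbounded function on $[0,\infty)$, and $c_e(0)=0$ unless $\alpha=0$.

For $u:\mathcal V\to\R$, let $(du)_e$ be the value of $u$ at the tail of $e$ minus its value at the head. An \emph{equilibrium} is a pair $(u,j)$ such that $j\in\R^E$ satisfies Kirchhoff's law at the non-terminal vertices and
\begin{equation}\label{equilibrium}
|(du)_e|\le c_e(|j_e|),\qquad j_e\,(du)_e=|j_e|\,c_e(|j_e|)\qquad(e\in E).
\end{equation}
These are the optimality and complementarity conditions of \cite{ABGR}. As in \cite{BMW}, they say that $j$ minimizes the strictly convex functional
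\begin{equation}\label{beckmann}
\sum_{e\in E}\int_0^{|j_e|}c_e(t)\,dt
\end{equation}
for its net currents at the terminals, with $u$ as a Lagrange multiplier.

In a \emph{measurement}, we choose one terminal as the exit, where $u=0$, and prescribe positive entry currents at the other two. The \emph{entrance costs} are the values of $u$ at the two entrances. They are well defined, because $j$ is unique and each entrance is joined to the exit by a current-carrying path. The \emph{mean travel time} is the total mass $\sum_eM_e(|j_e|)$ divided by the total entry current.

\subsection{The boundary response}

Let $\mathcal P=\{du\}\subset\R^E$, and let $\mathcal J\subset\R^E$ be the space of currents that satisfy Kirchhoff's law at the non-terminal vertices. We define boundary maps, both denoted by $B$ and both onto $\R^2$, as follows. We set $B(du)=(u(v_1)-u(v_3),\,u(v_2)-u(v_3))$, and $Bj$ is the pair of net currents entering at $v_1$ and $v_2$.

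To treat both ranges of $\alpha$ together, we let $(X,Y)=(\mathcal P,\mathcal J)$ if $\alpha<1$, and $(X,Y)=(\mathcal J,\mathcal P)$ if $\alpha>1$. Summation by parts gives
\begin{equation}\label{green}
\langle\xi,\eta\rangle=B\xi\cdot B\eta\qquad(\xi\in X,\ \eta\in Y),
\end{equation}
and $Y$ is the orthogonal complement of $X_0=\{\xi\in X:B\xi=0\}$. No nonzero element of $X_0$ is supported on a single edge $e$. Indeed, $e$ is not a loop, and $\Gamma^+$ remains connected when $e$ is removed.

Define an odd function $f_e$ and an even function $N_e$ by their values for $z\ge0$:
\[
\begin{aligned}
&f_e(z)=c_e^{-1}\big(\max\{z,c_e(0)\}\big),&&N_e(z)=M_e(f_e(z))&&\text{if }\alpha<1,\\
&f_e(z)=c_e(z),&&N_e(z)=M_e(z)&&\text{if }\alpha>1.
\end{aligned}
\]
Both are continuous, and $f_e$ is nondecreasing. By \eqref{equilibrium}, an equilibrium is a pair $(\xi,\eta)\in X\times Y$ with $\eta_e=f_e(\xi_e)$ for all $e$. Equivalently, $\xi$ minimizes $\sum_e\int_0^{\xi_e}f_e$ in $X$ for its value of $B\xi$. Thus, there is an equilibrium with $B\xi=b$ for each $b\in\R^2$. By \eqref{green} and monotonicity, $b$ determines $\eta$, and hence the currents. We set
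\[
\Lambda(b)=B\eta,\qquad\mathcal N(b)=\sum_eN_e(\xi_e).
\]

\begin{lemma}\label{lem:response}
The entrance costs of all measurements determine $\Lambda$. Together with the mean travel times, they determine $\mathcal N$.
\end{lemma}

\begin{proof}
Let $\Phi(\iota)$ be the minimum of \eqref{beckmann} subject to $Bj=\iota$. It is convex and even on $\R^2$, and $\Phi(0)=0$. By the multiplier rule and \eqref{green}, the pairs $(Bj,B(du))$ arising from equilibria form the graph of the subdifferential of $\Phi$. The measurements give a subgradient of $\Phi$ at each point of three open sectors. Integrating along rays, we obtain $\Phi$ in these sectors. Together with their opposites, they are dense in $\R^2$. Hence, $\Phi$ is determined everywhere, and so is the graph of $\Lambda$. The minimizer $j$ is a continuous odd function of $\iota$. Therefore, the total mass is a continuous even function of $\iota$, and it is determined by its values in the same sectors.
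\end{proof}

\subsection{Large currents}

Let $\bar\alpha=\min\{\alpha,2-\alpha\}\in[0,1)$ and
\[
q=\frac{2-\bar\alpha+\beta}{\bar\alpha+\beta}>1,\qquad r=\frac2{\bar\alpha+\beta}.
\]
Note that $r<q$ if and only if $\beta>\bar\alpha$.

\begin{lemma}\label{lem:laws}
There is a constant $C=C(\alpha,\beta,A)>0$ such that the following hold, with $\gamma_e=C\ell_e^{-q}$ if $\alpha<1$ and $\gamma_e=C\ell_e$ if $\alpha>1$.
\begin{enumerate}
\item As $R\to\infty$, $R^{-q}f_e(Rz)\to\gamma_e|z|^{q-1}z$ locally uniformly on $\R$ and in $C^\infty_{\rm loc}(\R\setminus\{0\})$. Moreover, $R^{-r}N_e(Rz)$ converges in $C^\infty_{\rm loc}(\R\setminus\{0\})$.
\item As $z\to0$, $f_e(z)=o(|z|^q)$ and $N_e(z)=o(|z|^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $m=R\hat m$ and $j=R^{(2-\alpha+\beta)/2}\hat\jmath$, equation \eqref{root} becomes
\[
\hat m^{2-\alpha}R^{-\beta}\big(g_e(R\hat m)-y\big)=\hat\jmath^{\,2}/2.
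\]
The left-hand side converges to $A\hat m^{2-\alpha+\beta}$ in $C^\infty_{\rm loc}(0,\infty)$, uniformly for bounded $y$. We invert and integrate in $y$. The rescaled $c_e$ and $M_e$ then converge in $C^\infty_{\rm loc}(0,\infty)$ to constant multiples of
\[
\ell_e\,\hat\jmath^{\,(\alpha+\beta)/(2-\alpha+\beta)}\qquad\text{and}\qquad\ell_e\,\hat\jmath^{\,2/(2-\alpha+\beta)}.
\]
This gives the smooth convergence for $\alpha>1$, and one more inversion gives it for $\alpha<1$. Local uniform convergence across $0$ follows from the monotonicity of $f_e$.

As $j\to0$, $m(j,y)$ is of order $j^{2/(2-\alpha)}$, and $c_e(j)$ is of order $j^{\alpha/(2-\alpha)}$. If $\alpha=0$, then $f_e$ and $N_e$ vanish near $0$. Otherwise, they are of order $|z|^{(2-\bar\alpha)/\bar\alpha}$ and $|z|^{2/\bar\alpha}$. These exponents exceed $q$ and $r$, respectively.
\end{proof}

The limit problem no longer involves the potentials. For $b\in\R^2$, let $\xi^\infty(b)$ be the unique minimizer of $\sum_e\gamma_e|\xi_e|^{q+1}$ over $\xi\in X$ with $B\xi=b$. It is continuous and odd in $b$. The vector $\eta^\infty$ with entries $\gamma_e|\xi_e^\infty|^{q-1}\xi_e^\infty$ belongs to $Y$. If at most one entry of $\xi^\infty(b)$ vanishes, the quadratic form
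\begin{equation}\label{hessian}
v\mapsto\sum_k\gamma_k|\xi_k^\infty(b)|^{q-1}v_k^2
\end{equation}
is positive definite on $X_0$. In that case, $\xi^\infty$ and $\eta^\infty$ are $C^1$ near $b$, by the implicit function theorem.

\begin{definition}
A vector $b^*\in\R^2$ \emph{isolates} the edge $e$ if $\xi_e^\infty(b^*)=0$, $\xi_k^\infty(b^*)\ne0$ for all $k\ne e$, and $D\xi_e^\infty(b^*)\ne0$.
\end{definition}

\begin{proposition}\label{prop:generic}
For all $(\ell_e)\in(0,\infty)^E$ outside a Lebesgue null set, which depends only on $\Gamma$, its terminals, $\alpha$ and $\beta$, every edge is isolated by some $b^*$.
\end{proposition}

\begin{proof}
The map $(\ell_e)\mapsto(\gamma_e)$ is a diffeomorphism, and $\xi^\infty$ does not depend on the common factor $C$. So we may work with $\gamma$. For $\emptyset\ne E_0\subsetneq E$, let
\[
S(E_0)=\{(\xi,\eta)\in X\times Y:\ \xi_k=\eta_k=0\text{ for }k\in E_0,\ \ \xi_k\eta_k>0\text{ for }k\notin E_0\}.
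\]
This is an open subset of a linear space. We compute its dimension when it is not empty.

Let $K$ range over the connected components of the subgraph formed by the edges in $E_0$. Let $n_K$ be the number of vertices of $K$. Call a vertex of $K$ an \emph{attachment} if it is a terminal or lies on an edge outside $E_0$, and let $a_K$ be the number of attachments. The elements of $\mathcal P$ that vanish on $E_0$ form a space of dimension
\[
|\mathcal V|-1-\sum_K(n_K-1).
\]
Each component of the subgraph formed by $E\setminus E_0$ contains a terminal. Otherwise, the current in that component would be a circulation, and the sum of $\xi_k\eta_k$ over it would vanish. Hence, for currents supported in $E\setminus E_0$, Kirchhoff's laws at the non-terminal vertices of this subgraph are independent. These currents form a space of dimension
\[
|E\setminus E_0|-\Big(|\mathcal V|-3-\sum_K(n_K-a_K)\Big).
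\]
Adding the two dimensions, we get
\[
\dim S(E_0)=|E\setminus E_0|+2-\sum_K(a_K-1).
\]
If $a_K\le2$ and $a_K<n_K$, the attachments separate the other vertices of $K$ from some terminal in $\Gamma^+$. Therefore, $a_K\ge\min\{n_K,3\}$. Since $\Gamma$ is simple, $\sum_K(a_K-1)$ equals $1$ if $|E_0|=1$, and it is at least $2$ otherwise.

Define a smooth map $\Pi:S(E_0)\to(0,\infty)^{E\setminus E_0}$ by $\Pi_k=|\eta_k|/|\xi_k|^q$. By Sard's theorem, for almost every $\gamma$ and every $E_0$, the restriction of $\gamma$ to $E\setminus E_0$ is a regular value of $\Pi$. Fix such a $\gamma$ and an edge $e$. Because $\xi_e^\infty$ is continuous and odd, it vanishes at some unit vector $b^*$. Let $E_0$ be the set of edges where $\xi^\infty(b^*)$ vanishes. Then $(\xi^\infty,\eta^\infty)(b^*)$ is a regular point of $\Pi$, so there
\[
\dim\ker D\Pi=2-\sum_K(a_K-1).
\]
The kernel contains the nonzero vector $(\xi^\infty,q\eta^\infty)$. Thus, $E_0=\{e\}$, and the kernel has dimension $1$.

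Finally, $D\eta_e^\infty(b^*)=0$ because $q>1$. If also $D\xi_e^\infty(b^*)=0$, the derivative of $(\xi^\infty,\eta^\infty)$ at $b^*$ would map $\R^2$ into this kernel. That is impossible, since $B\xi^\infty(b)=b$ makes the derivative injective.
\end{proof}

\section{Recovering the edges from the terminals}\label{sec:recover}

Near a large multiple of a vector that isolates $e$, this edge can carry a bounded current while all other edges carry large ones. We show that the other edges then contribute only a polynomial to the response.

Fix an integer $d>\max\{q,r\}$. We write $\varphi_R\rightsquigarrow\varphi$ if there are polynomials $\pi_R$ of degree less than $d$ such that $\varphi_R-\pi_R\to\varphi$ locally uniformly on $\R$. The limit is unique up to a polynomial of degree less than $d$. By Taylor's formula, $\varphi_R\rightsquigarrow0$ if $\varphi_R^{(d)}\to0$ locally uniformly.

\begin{proposition}\label{prop:bridge}
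Let $b^*$ isolate $e$, and choose $h\in\R^2$ with $D\xi_e^\infty(b^*)h=1$. Let $b_R/R\to b^*$ along a sequence $R\to\infty$, and let $z_R(t)$ be the entry $\xi_e$ of an equilibrium with $B\xi=b_R+th$.
\begin{enumerate}
\item The vectors $b_R$ can be chosen so that $z_R(0)=0$ for large $R$.
\item If $z_R(0)\to z_0\in\R$, then $h\cdot\Lambda(b_R+th)\rightsquigarrow f_e(z_0+t)$. If, in addition, $r<q$, then $\mathcal N(b_R+th)\rightsquigarrow N_e(z_0+t)$.
\item If $|z_R(0)|\to\infty$, then $h\cdot\Lambda(b_R+th)\rightsquigarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the other edges.} We replace the law of $e$ by a parameter $\zeta$ and consider the system
\begin{equation}\label{frozen}
(\xi,\eta)\in X\times Y,\qquad B\xi=b,\qquad\eta_e=\zeta,\qquad\eta_k=f_k(\xi_k)\quad(k\ne e).
\end{equation}
We divide $\xi,b$ by $R$ and $\eta,\zeta$ by $R^q$. By Lemma \ref{lem:laws}, the rescaled equations converge in $C^\infty$ near $(\xi,b,\zeta)=(\xi^\infty(b^*),b^*,0)$. The linearization of the limit is invertible by \eqref{hessian}. Hence, for large $R$ and $(b/R,\zeta/R^q)$ in a fixed ball centered at $(b^*,0)$, the system has a unique solution with $\xi/R$ near $\xi^\infty(b^*)$. Moreover, the rescaled solutions converge in $C^\infty$.

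For this solution, put
\[
Z(b,\zeta)=\xi_e,\qquad P(b,\zeta)=h\cdot B\eta,\qquad Q(b,\zeta)=\sum_{k\ne e}N_k(\xi_k).
\]
If $\partial_h$ denotes the derivative in $b$ along $h$, then
\begin{equation}\label{symbol}
|\partial_h^i\partial_\zeta^nF|\le C_{i,n}R^{\kappa-i-nq}\qquad\text{for }(F,\kappa)=(Z,1),\ (P,q),\ (Q,r).
\end{equation}
We have $B\partial_\zeta\xi=0$ and $B\partial_h\xi=h$. Accordingly, \eqref{green} gives
\begin{align*}
0&=\langle\partial_\zeta\xi,\partial_\zeta\eta\rangle=\partial_\zeta Z+\sum_{k\ne e}f_k'(\xi_k)(\partial_\zeta\xi_k)^2,\\
\partial_\zeta P&=\langle\partial_h\xi,\partial_\zeta\eta\rangle-\langle\partial_\zeta\xi,\partial_h\eta\rangle=\partial_hZ.
\end{align*}
Since $D\eta_e^\infty(b^*)=0$, the derivative of $(\xi^\infty,\eta^\infty)$ along $h$ solves the linearized limit of \eqref{frozen} with $\zeta$ fixed. Therefore,
\begin{equation}\label{reciprocity}
\partial_\zeta Z\le0,\qquad\text{and}\qquad\partial_\zeta P=\partial_hZ\to1\ \text{ as }R\to\infty,\ (b/R,\zeta/R^q)\to(b^*,0).
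\end{equation}

\emph{Step 2: the equilibria.} From now on, $t$ ranges over a bounded interval. Let $(\xi,\eta)$ be an equilibrium with $B\xi=b_R+th$. By Lemma \ref{lem:laws}, the rescaled functionals minimized by $\xi/R$ are uniformly coercive and converge locally uniformly. Since the limit has a unique minimizer, $\xi/R\to\xi^\infty(b^*)$ and $\eta_e/R^q\to0$, uniformly in $t$. Thus, $(\xi,\eta)$ is the solution of \eqref{frozen} with $\zeta=\eta_e$; in particular, it is unique. With $\zeta_R=f_e(z_R)$, we have
\begin{equation}\label{loop}
z_R(t)=Z\big(b_R+th,\zeta_R(t)\big),\qquad h\cdot\Lambda(b_R+th)=P\big(b_R+th,\zeta_R(t)\big).
\end{equation}

The limit of $R^{-1}Z(R(b^*+\sigma h),0)$ changes sign at $\sigma=0$. So there are $b_R$ with $b_R/R\to b^*$ and $Z(b_R,0)=0$. Since $f_e(0)=0$, the corresponding solution of \eqref{frozen} is an equilibrium. This proves the first statement.

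For general $b_R$, equations \eqref{symbol}--\eqref{loop} give
\begin{equation}\label{increment}
z_R(t)-z_R(t')+k_R\big(\zeta_R(t)-\zeta_R(t')\big)=(1+o(1))(t-t'),
\end{equation}
where $0\le k_R=k_R(t,t')\le CR^{1-q}$. Because $f_e$ is nondecreasing, it follows that $|z_R(t)-z_R(t')|\le2|t-t'|$ for large $R$.

\emph{Step 3: the bounded case.} Suppose that $z_R(0)\to z_0$. Then $z_R$ and $\zeta_R$ are bounded. By \eqref{increment}, $z_R(t)\to z_0+t$, and so $\zeta_R(t)\to f_e(z_0+t)$. Using \eqref{symbol} and \eqref{reciprocity}, we obtain
\begin{align*}
h\cdot\Lambda(b_R+th)&=P(b_R+th,0)+(1+o(1))\,\zeta_R(t),\\
\mathcal N(b_R+th)&=Q(b_R+th,0)+N_e(z_R(t))+O(R^{r-q}).
\end{align*}
The first terms on the right have $d$-th derivatives of size $O(R^{q-d})$ and $O(R^{r-d})$. This proves the second statement.

\emph{Step 4: the unbounded case.} Suppose that $L=|z_R(0)|\to\infty$. Then $L=o(R)$ and $|z_R(t)|\sim L$. By Lemma \ref{lem:laws}, $f_e^{(n)}(z_R)=O(L^{q-n})$ for each $n$. Since $1-f_e'(z_R)\,\partial_\zeta Z\ge1$, the first equation in \eqref{loop} shows that $z_R$ is smooth. We claim that, for all $k\ge1$,
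\begin{equation}\label{induction}
z_R^{(k)}=O(L^{1-k}),\qquad\zeta_R^{(k)}=O(L^{q-k}).
\end{equation}
For $F$ as in \eqref{symbol}, the $k$-th derivative of $F(b_R+th,\zeta_R(t))$ is a finite sum of terms
\[
\partial_h^i\partial_\zeta^nF\cdot\zeta_R^{(k_1)}\cdots\zeta_R^{(k_n)},\qquad k_l\ge1,\quad i+k_1+\dots+k_n=k.
\]
If its factors satisfy \eqref{induction}, such a term is
\begin{equation}\label{term}
O\big(L^{\kappa-k}(L/R)^{i+nq-\kappa}\big).
\end{equation}
Assume \eqref{induction} for all orders below $k$. The chain rule gives $\zeta_R^{(k)}=f_e'(z_R)\,z_R^{(k)}+O(L^{q-k})$. We differentiate the first equation in \eqref{loop} $k$ times and use \eqref{term} with $\kappa=1\le i+nq$. The result is
\[
\big(1-f_e'(z_R)\,\partial_\zeta Z\big)\,z_R^{(k)}=O(L^{1-k}),
\]
which proves \eqref{induction}.

Now, take $F=P$ and $k=d$. In each term, either $n\ge1$ or $i=d$, so $i+nq\ge q$. By \eqref{term}, the $d$-th derivative of $h\cdot\Lambda(b_R+th)$ is $O(L^{q-d})$, which tends to $0$.
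\end{proof}

The main result for networks is the following.

\begin{theorem}\label{thm:network}
Fix $\Gamma$, its terminals, $\alpha$, $\beta$ and $A$ as in Section \ref{sec:data}, and fix lengths outside the null set of Proposition \ref{prop:generic}. Let $(V_e,g_e)$ and $(\tilde V_e,\tilde g_e)$ be any two families of potentials and couplings that satisfy the conditions of Section \ref{sec:data}. Suppose that they give the same entrance costs in every measurement.
\begin{enumerate}
\item We have $c_e=\tilde c_e$ for every edge $e$.
\item If $g_e=\tilde g_e$, then $V_e$ and $\tilde V_e$ have the same distribution. The equality $g_e=\tilde g_e$ is automatic if both are finite linear combinations of positive powers.
\item If the mean travel times also agree and $\beta>\min\{\alpha,2-\alpha\}$, then $T_e=\tilde T_e$ for every edge. Hence, Theorem \ref{thm:joint} applies in each edge when $\beta$ is not resonant.
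\end{enumerate}
\end{theorem}

\begin{proof}
We use the fact that a polynomial that is $O(|z|^\kappa)$ at infinity and $o(|z|^\kappa)$ at $0$ must vanish. In particular, by Lemma \ref{lem:laws}, $f_e$ is not a polynomial.

The two games have the same limit problem and, by Lemma \ref{lem:response}, the same $\Lambda$. Fix an edge $e$, a vector $b^*$ that isolates it, and $h$ as in Proposition \ref{prop:bridge}. Choose $b_R$ so that $z_R(0)=0$ in the first game. Then
\[
h\cdot\Lambda(b_R+th)\rightsquigarrow f_e(t).
\]
We apply Proposition \ref{prop:bridge} to the second game with the same $b_R$. No subsequence of $|\tilde z_R(0)|$ tends to infinity, since otherwise $f_e$ would be a polynomial. Along a subsequence, $\tilde z_R(0)\to z_0$. Therefore, $f_e(t)-\tilde f_e(z_0+t)$ is a polynomial of degree less than $d$.

Let $\varphi$ and $\tilde\varphi$ be the distributional derivatives of order $d$ of $f_e$ and $\tilde f_e$. They have the same parity, and $\varphi(t)=\tilde\varphi(t+z_0)$. Replacing $t$ by $-t$, we also get $\varphi(t)=\tilde\varphi(t-z_0)$. Thus, $\varphi$ is invariant under translation by $2z_0$. For large $|t|$, it is a function of size $O(|t|^{q-d})$. If $z_0\ne0$, this forces $\varphi=0$, and $f_e$ would again be a polynomial.

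Hence, $z_0=0$, and $f_e-\tilde f_e$ is a polynomial. By Lemma \ref{lem:laws} and the fact above with $\kappa=q$, it vanishes. This gives the first statement. The second follows from Theorem \ref{thm:known} and Proposition \ref{prop:bounded}.

Under the hypotheses of the third statement, the two games have the same $\mathcal N$, and $r<q$. Since $z_0=0$, Proposition \ref{prop:bridge} shows that $N_e-\tilde N_e$ is a polynomial. It vanishes by the same fact with $\kappa=r$. Together with $f_e=\tilde f_e$, this gives $M_e=\tilde M_e$.
\end{proof}

\begin{example}
Some lengths must be excluded. Let $\Gamma$ consist of two interior vertices, each joined to the three terminals, and let all six edges have the same length and coupling. Then $\Gamma^+$ is $3$-connected. However, exchanging the potentials of the two stars changes no measurement.

Some connectivity is also needed. Two edges that meet at a non-terminal vertex of degree two carry the same current. If they have the same coupling, the measurements depend only on the sum of their two distributions.
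\end{example}

\begin{thebibliography}{CFL+23}

\bibitem[ABGR22]{ABGR} F. Al Saleh, T. Bakaryan, D. A. Gomes, and R. Ribeiro. First-order mean-field games on networks and Wardrop equilibrium. arXiv:2207.01397, 2022.

\bibitem[BGT87]{BGT} N. H. Bingham, C. M. Goldie, and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[BMW56]{BMW} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem[CFL+23]{CFLNO} Y. T. Chow, S. W. Fung, S. Liu, L. Nurbekyan, and S. Osher. A numerical algorithm for inverse problem from partial boundary measurement arising from mean field game problem. \emph{Inverse Problems}, 39, 2023.

\bibitem[CFP+23]{CFPPT} A. Corbo Esposito, L. Faella, G. Piscitelli, R. Prakash, and A. Tamburrino. The $p$-Laplace ``signature'' for quasilinear inverse problems with large boundary data. arXiv:2309.15206, 2023.

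\bibitem[CGV96]{CGV} Y. Colin de Verdi\`ere, I. Gitler, and D. Vertigan. R\'eseaux \'electriques planaires II. \emph{Comment. Math. Helv.}, 71, 1996.

\bibitem[CIM98]{CIM} E. B. Curtis, D. Ingerman, and J. A. Morrow. Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.}, 283, 1998.

\bibitem[DLOY22]{DLOY} L. Ding, W. Li, S. Osher, and W. Yin. A mean field game inverse problem. \emph{J. Sci. Comput.}, 92, 2022.

\bibitem[DLZ25]{DLZ} M.-H. Ding, H. Liu, and G.-H. Zheng. Determining a stationary mean field game system from full/partial boundary measurement. \emph{SIAM J. Math. Anal.}, 2025.

\bibitem[Exa26]{TT} Exact incompressibility and an approximation lower bound for three-terminal power-law networks. Preprint, arXiv:2612.22878, 2026.

\bibitem[GM66]{GM} M. Gerver and V. Markushevich. Determination of a seismic wave velocity from the travel-time curve. \emph{Geophys. J. R. Astron. Soc.}, 11, 1966.

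\bibitem[GMS19]{GMS} D. A. Gomes, D. Marcon, and F. Al Saleh. The current method for stationary mean-field games on networks. In \emph{58th IEEE Conference on Decision and Control}, 2019.

\bibitem[GNP16]{GNP} D. A. Gomes, L. Nurbekyan, and M. Prazeres. One-dimensional stationary mean-field games with local coupling. arXiv:1611.08161, 2016.

\bibitem[HMC06]{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem[Joh12]{Joh} W. Johnson. Circular planar resistor networks with nonlinear and signed conductors. arXiv:1203.4045, 2012.

\bibitem[LL07]{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem[LMZ23]{LMZ} H. Liu, C. Mou, and S. Zhang. Inverse problems for mean field games. \emph{Inverse Problems}, 39:085003, 2023.

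\bibitem[vdD98]{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[War52]{War} J. G. Wardrop. Some theoretical aspects of road traffic research. \emph{Proc. Inst. Civil Engineers}, Part II, 1, 1952.

\bibitem[Wil96]{Wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\bibitem[XYL26]{XYL} L. Xu, W. Yin, and H. Liu. Travel-time tomography from mean field game dynamics. arXiv:2605.15602, 2026.

\end{thebibliography}

\end{document}
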